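\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\hH}{\widehat{\mathcal H}}
\newcommand{\hG}{\widehat\Gamma}
\newcommand{\bG}{\overline\Gamma}
\newcommand{\hK}{\widehat{\mathcal K}}
\newcommand{\bK}{\overline{\mathcal K}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Proof of the Finite Sample Bounds\\ for Stochastic Subspace Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
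Sun, Hu and Wang bounded the error of subspace identification for an $n$-dimensional stochastic linear system observed along $N$ independent trajectories. Up to logarithmic factors, their rates are $N^{-1/2}$ for the matrices $A,C,K$ and $N^{-1/(2n)}$ for the poles. We give a short proof based on one Gaussian regression, one trace inequality and the monotonicity of the matrix square root. It needs no perturbation theorem for singular vectors, low-rank factors or pseudo-inverses. The explicit bounds are false as printed, and we correct them in three places, with a counterexample for each. The corrected theorem keeps the original numerical constants and sample size and has a smaller failure probability. The rates follow with no additional hypothesis.
\end{abstract}

\section{Introduction}

The subspace identification method (SIM) recovers a linear time-invariant system in two stages. It regresses future outputs on past outputs, and then reads a state-space model from a truncated singular value decomposition (SVD) of the regression matrix. Its consistency is classical; see Knudsen~\cite{Knudsen}.

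Finite sample guarantees are more recent. Oymak and Ozay~\cite{OO} analyzed the Ho--Kalman algorithm for systems with inputs, and He et al.~\cite{He} treated a family of open-loop SIMs. For systems driven by noise alone, Tsiamis and Pappas~\cite{TP} considered one trajectory, and Xin, Chiu and Sundaram~\cite{XCS} considered many. Our subject is the end-to-end theorem of Sun, Hu and Wang~\cite[Theorem~2]{SHW}, together with their regression bound and pole bound~\cite[Theorems~1 and~3]{SHW}.

The proofs in \cite{TP,XCS,SHW} follow a common plan. The regression error is expanded into sample cross-covariances, which are bounded separately. The SVD stage is handled by the factor perturbation lemma of Tu et al.~\cite[Lemma~5.14]{Tu} and by Wedin's theorem on pseudo-inverses~\cite{Wedin}. Our proof differs from this plan in three ways. \textbf{i)}~We condition on the past outputs before estimating anything. The error becomes a constant matrix plus one Gaussian term, and the five concentration events of \cite{SHW} reduce to two. \textbf{ii)}~The factor perturbation bound comes from a three-line trace computation, with no dilation and no reduction to a symmetric problem. \textbf{iii)}~The error in $A$ is given by an exact identity. The singular value in that identity is bounded by taking a matrix square root.

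The contributions are the following.
\begin{itemize}
\item We prove the bounds for the Hankel matrix, the system matrices and the poles. Apart from textbook linear algebra and Kalman filtering, Theorems~\ref{thm:H}--\ref{thm:poles} use only the standard tail bounds for the extreme singular values of a Gaussian matrix.
\item We repair the statements of \cite{SHW}, which cannot be proved word for word. That paper drops one factor and treats two conditions as automatic although they can fail. Our theorems hold whether or not these conditions do. When they do, we recover the printed inequalities with the factor restored (Remark~\ref{rem:compare}).
\end{itemize}
The discussion of super-polynomial sample size in \cite{SHW} is separate from these three theorems and is not treated here.

Section~\ref{sec:setup} describes the model and the algorithm. Sections~\ref{sec:matrices} and~\ref{sec:poles} state the bounds, and Section~\ref{sec:examples} gives the counterexamples. The proofs are collected in the appendix.

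\medskip\noindent\textbf{Notations}: We write $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ for the spectral and Frobenius norms, and $\langle X,Y\rangle=\tr(X^\top Y)$. The $i$-th largest singular value is $\sigma_i(X)$, taken to be zero beyond the rank. The pseudo-inverse is $X^\dagger$, and $\preceq$ is the positive semidefinite order. The symbol $X^\top$ is a transpose, whereas $X^T$ is a power. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries.

\section{Problem Setup}\label{sec:setup}

The state $x_k\in\mathbb R^n$ and output $y_k\in\mathbb R^m$ obey
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,
\end{equation}
where all $w_k\sim\mathcal N(0,\mathcal Q)$ and $v_k\sim\mathcal N(0,\mathcal R)$ are independent and $\mathcal Q,\mathcal R\succ0$.

\begin{assumption}\label{as:1}
The order $n$ is known, $(A,C)$ is observable, and the eigenvalues of $A$ have modulus at most one.
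\end{assumption}

In \cite{SHW} the eigenvalues are also real and distinct. We do not need this. Define the steady-state Kalman filter by
\[
P=APA^\top+\mathcal Q-K\cS K^\top\succ0,\qquad \cS=CPC^\top+\mathcal R,\qquad K=APC^\top\cS^{-1}.
\]
The matrix $A_C=A-KC$ has spectral radius less than one~\cite{AM}. The innovation form of \eqref{eq:sys} is
\begin{equation}\label{eq:innov}
\hat x_{k+1}=A\hat x_k+Ke_k,\qquad y_k=C\hat x_k+e_k .
\end{equation}

\begin{assumption}\label{as:2}
As in \cite{SHW}, the filter is in steady state: $\hat x_0\sim\mathcal N(0,P)$ and the innovations $e_k\sim\mathcal N(0,\cS)$ are mutually independent.
\end{assumption}

Equivalently, the outputs have the law of \eqref{eq:sys} started at $x_0=\hat x_0+\xi$, where $\hat x_0$ and $\xi$ are $\mathcal N(0,P)$ vectors independent of each other and of the noises~\cite{AM}. We observe $N$ independent trajectories $y_0,\dots,y_{2T-1}$, with $T\ge n$, and put $d=Tm$.

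\subsection{Subspace identification method}

Stack $y_0,\dots,y_{T-1}$ into $y_p\in\mathbb R^d$ and $y_T,\dots,y_{2T-1}$ into $y_f\in\mathbb R^d$, and define $e_p,e_f$ likewise. The $N$ copies of $y_p$ and $y_f$ are the columns of $Y_p$ and $Y_f$. Let
\[
\Gamma=\begin{bmatrix}C\\ CA\\ \vdots\\ CA^{T-1}\end{bmatrix},\quad
\cJ=\begin{bmatrix}I\\ CK&I\\ \vdots&\ddots&\ddots\\ CA^{T-2}K&\cdots&CK&I\end{bmatrix},\quad
\cK=\begin{bmatrix}A_C^{T-1}K&\cdots&K\end{bmatrix},\quad \cH=\Gamma\cK .
\]
Iterating \eqref{eq:innov} and $\hat x_{k+1}=A_C\hat x_k+Ky_k$ gives
\begin{equation}\label{eq:reg}
y_p=\Gamma\hat x_0+\cJ e_p,\qquad y_f=\cH y_p+u,\qquad u=\cJ e_f+\Gamma A_C^T\hat x_0 .
\end{equation}
For a $d\times n$ matrix $X$, let $X_p$ be $X$ without its last $m$ rows, and $X_f$ be $X$ without its first $m$ rows.

\smallskip\noindent\textbf{Step 1}: Compute the least-squares estimate $\hH=Y_fY_p^\dagger$.

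\noindent\textbf{Step 2}: Truncate its SVD to the $n$ leading terms, $\hH_n=U\Lambda V^\top$. Set $\hG=U\Lambda^{1/2}$ and $\hK=\Lambda^{1/2}V^\top$.

\noindent\textbf{Step 3}: Return $\widehat A=\hG_p^\dagger\hG_f$, the first $m$ rows $\widehat C$ of $\hG$, and the last $m$ columns $\widehat K$ of $\hK$.

\smallskip
Applied to $\cH$, Steps 2 and 3 produce $\bG,\bK,\overline A,\overline C,\overline K$. Throughout,
\[
\eta=\|\hH-\cH\|,\qquad \sigma=\sigma_n(\cH)=\sigma_n(\bG)^2,\qquad \tau=\sigma_n(\bG_p)^2 .
\]

\section{Finite Sample Analysis of System Matrices}\label{sec:matrices}

Fix $\delta\in(0,1)$ and any upper bounds
\begin{equation}\label{eq:gjh}
g\ge\|\Gamma\|,\qquad j\ge\|\cJ\|,\qquad h\ge\|\cH\|.
\end{equation}
Put $a=\|A_C^T\|$, $\lambda=\lambda_{\min}(\mathcal R)$, $\nu=4j\sqrt{2d\|\cS\|\log(9/\delta)/N}$, and
\begin{equation}\label{eq:eps}
\varepsilon=\frac2\lambda\Big[\nu\big(g\|P\|^{1/2}+j\|\cS\|^{1/2}\big)+ag\big(\sqrt3\,g\|P\|+\nu\|P\|^{1/2}\big)\Big].
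\end{equation}
This expression is chosen to match \cite{SHW}. We begin with the regression stage.

\begin{theorem}\label{thm:H}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $N\ge(6+4\sqrt2)\big(\sqrt d+\sqrt{2\log(1/\delta)}\big)^2$. With probability at least $1-2\delta$,
\begin{equation}\label{eq:H}
\eta\le\frac1\lambda\Big[ag^2\|P\|+\nu\big(j\|\cS\|^{1/2}+ag\|P\|^{1/2}\big)\Big]\le\frac\varepsilon2 .
\end{equation}
\end{theorem}

The SVD stage is deterministic, and the next lemma holds for any matrix $\hH$.

\begin{lemma}\label{lem:real}
If $\sigma>0$, there is an orthogonal matrix $\cU$ with
\[
\max\big\{\|\widehat C-\overline C\cU\|,\ \|\widehat K-\cU^\top\overline K\|\big\}\le\sqrt{\frac{32n}{\sigma}}\;\eta .
\]
If also $\tau>0$ and $\eta\le\tau/3$, then $\overline A$ is similar to $A$, and the same $\cU$ satisfies
\[
\|\widehat A-\cU^\top\overline A\cU\|\le12\Big(1+\sqrt{h/\tau}\Big)\sqrt{\frac{n}{\sigma\tau}}\;\eta .
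\]
\end{lemma}

Together they give the main theorem. Write $\sigma_*=\min\{\sigma,4\tau/3\}$.

\begin{theorem}\label{thm:main}
Assume the hypotheses of Theorem~\ref{thm:H} and $\sigma>0$. On the event \eqref{eq:H}, which has probability at least $1-2\delta$, there is an orthogonal matrix $\cU$ such that
\begin{equation}\label{eq:CK}
\max\big\{\|\widehat C-\overline C\cU\|,\ \|\widehat K-\cU^\top\overline K\|\big\}\le\sqrt{\frac{39n}{\sigma}}\;\varepsilon
\end{equation}
and, provided that $\sigma_*>0$ and $\eta\le\sigma_*/4$,
\begin{equation}\label{eq:A}
\|\widehat A-\cU^\top\overline A\cU\|\le\Delta:=\Big(\sqrt2+2\sqrt{h/\sigma_*}\Big)\frac{\sqrt{39n}}{\sigma_*}\;\varepsilon .
\end{equation}
\end{theorem}

The following lemma is not used in proving the theorems. It shows that $\sigma_*$ and $\sigma$ can differ only for short horizons.

\begin{lemma}\label{lem:tau}
Let Assumption~\ref{as:1} hold, $\sigma>0$, $T>n$ and $k=\lfloor(T-1)/n\rfloor$. Then $\tau\ge e^{-4n/k}\sigma$. In particular $\sigma_*>0$, and $\sigma_*=\sigma$ whenever $T>14n^2$.
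\end{lemma}

\begin{remark}[Comparison with the printed statements]\label{rem:compare}
Let $\bar c$ and $\bar k$ be the largest absolute entries of $C$ and $K$. The bounds of \cite{SHW} correspond to
\begin{equation}\label{eq:entry}
g=\bar c\sqrt{Tmn},\qquad j=Tm(1+\bar c\bar kn),\qquad h=\bar c\bar kTmn .
\end{equation}
Indeed, \eqref{eq:eps} can be written as $\varepsilon=\frac2\lambda\big(\mathcal C_1\mathcal C_2+\sqrt N a\,\mathcal C_3\big)\sqrt{T^5/N}$, where
\[
\mathcal C_1=\nu\sqrt{N/T^3},\qquad
\mathcal C_2=\frac{g\|P\|^{1/2}+j\|\cS\|^{1/2}}{T},\qquad
\mathcal C_3=\frac{g\big(\sqrt3\,g\|P\|+\nu\|P\|^{1/2}\big)}{T^{5/2}} .
\]
With \eqref{eq:entry}, Theorem~\ref{thm:main} is \cite[Theorem~2]{SHW}, with $2\delta$ in place of $6\delta$, apart from three corrections.

\textbf{i)} The printed $\mathcal C_3$ has $\sqrt3\|P\|$ in place of $\sqrt3\,g\|P\|$. The factor $g$ is present in the intermediate estimates of \cite{SHW} and is lost when they are combined. It cannot be omitted in general (Example~\ref{ex:1}). If $ag\|P\|^{1/2}\le\nu$, however, the second inequality of \eqref{eq:H} holds with the printed constant, and hence so do all our theorems.

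\textbf{ii)} The values \eqref{eq:entry} must satisfy \eqref{eq:gjh}. They do so if $\|A\|,\|A_C\|\le1$, because then
\[
\|\Gamma\|\le\sqrt T\|C\|,\qquad\|\cK\|\le\sqrt T\|K\|,\qquad\|\cJ\|\le1+T\|C\|\|K\|.
\]
The proof in \cite{SHW} infers such norm bounds from the location of the eigenvalues. This is invalid for non-normal matrices, and the printed regression bound can then fail (Example~\ref{ex:3}).

\textbf{iii)} The printed bound for $A$ has $\sigma$ in place of $\sigma_*$. Its proof takes $\tau=\sigma$, although deleting rows gives only $\tau\le\sigma$. The weaker condition $\tau\ge3\sigma/4$ suffices here, and some such condition is necessary (Example~\ref{ex:2}). The dependence on $\sigma_n(\bG_p)$ is already recognized in \cite{TP}.
\end{remark}

None of these corrections affects the rates. Fix $\delta$ and a system with $\sigma>0$ at some horizon, and let $g,j,h$ be the norms themselves. They grow at most polynomially in $T$, while $a$ decays exponentially. Moreover, $\sigma$ is nondecreasing in $T$, since each $\cH$ is a submatrix of the next. Take $T=\lceil c\log N\rceil$ with $c$ large enough. Then $\varepsilon=\mathcal O(N^{-1/2})$ up to logarithmic factors. For large $N$ we have $\sigma_*=\sigma$, and \eqref{eq:H} implies $\eta\le\sigma/4$. All three matrices are therefore estimated at this rate.

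\section{Finite Sample Analysis of System Poles}\label{sec:poles}

Let $d_{\rm H}(X,Y)$ be the Hausdorff distance between the spectra of $X$ and $Y$, that is, the largest distance from an eigenvalue of either matrix to the spectrum of the other.

\begin{theorem}\label{thm:poles}
Under the hypotheses of Theorem~\ref{thm:main}, whenever \eqref{eq:A} holds,
\[
d_{\rm H}(\widehat A,\overline A)\le\big(\Delta+2\|\overline A\|\big)^{1-1/n}\Delta^{1/n}.
\]
\end{theorem}

Since $\|\overline A\|\le\sqrt{h/\tau}$, the above choice of $T$ gives the rate $N^{-1/(2n)}$ for the poles, up to logarithmic factors.

\section{Counterexamples}\label{sec:examples}

The examples below use the exact error formula \eqref{eq:exact} from the appendix, with its matrices $B$, $\Sigma$ and $\Omega$. The first two concern the system with $n=m=T=2$ and
\[
A=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad C=\diag(c,0),\qquad\mathcal Q=\tfrac13I,\qquad\mathcal R=\tfrac{c^2}2I,\qquad c>0 .
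\]
It satisfies every assumption of \cite{SHW}. Direct substitution gives
\[
P=\diag(1,\tfrac23),\qquad K=\begin{bmatrix}0&0\\ \frac2{3c}&0\end{bmatrix},\qquad A_C=\begin{bmatrix}0&1\\ \frac13&0\end{bmatrix},\qquad \cH=\diag(\tfrac23,0,\tfrac23,0),
\]
\[
\Sigma=c^2\diag(\tfrac52,\tfrac12,\tfrac{13}6,\tfrac12),\qquad B=\diag(\tfrac2{15},0,\tfrac4{39},0).
\]
Here $\|A\|=\|A_C\|=1$, so \eqref{eq:entry} is admissible. As $N\to\infty$ we have $\hH\to\cH+B$ in probability. Since $\|B\|=2/15<1/6=\sigma/4$, the printed perturbation condition $\eta\le\sigma/4$ holds with probability tending to one.

\begin{example}[The missing factor]\label{ex:1}
For every $c$, we have $\eta\to2/15$ and $\|\widehat C\|-\|\overline C\|\to\sqrt{4/5}-\sqrt{2/3}>0$. With the printed $\mathcal C_3$, the limit of $\varepsilon$ is $2\sqrt3\,ag\|P\|/\lambda=\mathcal O(1/c)$. Hence the printed bounds for $\cH$ and $C$ fail for large $c$ and $N$.
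\end{example}

\begin{example}[The role of $\tau$]\label{ex:2}
Take $c=1$, and let $\gamma_1,\dots,\gamma_4$ be the rows of $\hG=\hH V\Lambda^{-1/2}$. With suitable signs, $V\Lambda^{-1/2}$ converges to a matrix of rank two, and $\gamma_1$ converges to a nonzero vector. Rows 2 and 4 of $\cH+B$ vanish. By \eqref{eq:exact}, $\sqrt N(\gamma_2,\gamma_4)$ therefore converges in law to a nondegenerate Gaussian vector. With probability tending to one, the square matrix $\hG_p$ is invertible, so $\gamma_2\widehat A=\gamma_4$ and
\[
\|\widehat A\|\ge\|\gamma_4\|/\|\gamma_2\|.
\]
Thus $\|\widehat A\|$ exceeds any fixed number with probability bounded away from zero as $N\to\infty$. The printed bound for $A$, even with $\mathcal C_3$ corrected, has a finite limit independent of $\delta$. It fails for small $\delta$ and large $N$.

Here $\tau=0$. The failure persists for $C=\diag(1,\kappa)$ with small $\kappa>0$, where $\tau>0$. Indeed, for fixed $N$ the law of the data and the printed constants are continuous in $\kappa$, and $\|\overline A\|\le\|\Gamma\|\|\cK\|/\sigma$ stays bounded.
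\end{example}

\begin{example}[Non-normal dynamics]\label{ex:3}
Let $A$ be the upper triangular $4\times4$ Jordan block with eigenvalue $1$. Take $C=[1\ 0\ 0\ 0]$, $\mathcal Q=I$, $\mathcal R=1$, $\delta=1/10$ and $N=T^2$. The last entry of $K$ is nonzero, since otherwise $A_C$ would have the eigenvalue $1$. So $|CA^{T-2}K|$ has order $T^3$. Given $Y_p$, the bottom-left entry of $\hH-\cH$ is Gaussian with variance
\[
\Omega_{TT}\big[(Y_pY_p^\top)^{-1}\big]_{11}\ge\frac{(CA^{T-2}K)^2}{(Y_pY_p^\top)_{11}},
\]
and the right side has order $T^4$ in probability. The values \eqref{eq:entry} give $\varepsilon=\mathcal O(T^{3/2})$ with either version of $\mathcal C_3$. Hence $\mathbb P(\eta\le\varepsilon)\to0$. Now fix a large $T$ and move the diagonal entries of $A$ to distinct values just below $1$. By continuity, this contradicts \cite[Theorem~1]{SHW} under all of its assumptions.
\end{example}

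\section{Conclusions}

Conditioning on the past outputs turns the first stage of SIM into an ordinary Gaussian regression. The balance between the two SVD factors reduces the second stage to elementary matrix inequalities. These two observations prove the corrected bounds of Sun, Hu and Wang, with their rates for the system matrices and the poles.

\appendix
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

\subsection{Some Lemmas}

\begin{lemma}[{\cite[Theorem~II.13]{DS}}]\label{lem:gauss}
Let $Z$ be a $p\times q$ standard Gaussian matrix with $p\le q$, and let $t\ge0$. Each of the inequalities $\|Z\|\le\sqrt q+\sqrt p+t$ and $\sigma_p(Z)\ge\sqrt q-\sqrt p-t$ holds with probability at least $1-e^{-t^2/2}$.
\end{lemma}

\begin{lemma}[L\"owner]\label{lem:sqrt}
If $X,Y\succeq0$ and $X^2\preceq Y^2$, then $X\preceq Y$.
\end{lemma}

\begin{proof}
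We recall the usual argument. Suppose $(Y-X)v=\mu v$ with $\mu<0$. Then $0\le\|Yv\|^2-\|Xv\|^2=\mu\,v^\top(X+Y)v$. This forces $Xv=Yv=0$, and so $v=0$.
\end{proof}

\subsection{The proof of Theorem~\ref{thm:H}}

Let $\Sigma=\Cov(y_p)$. In \eqref{eq:sys} the measurement noise is independent of the states, so $\Sigma\succeq\lambda I$, as observed in \cite{TP}. The vectors $u$ and $y_p$ in \eqref{eq:reg} are centered and jointly Gaussian. Hence $u=By_p+r$, where
\[
B=\mathbb E[uy_p^\top]\,\Sigma^{-1}=\Gamma A_C^TP\Gamma^\top\Sigma^{-1}
\]
and $r\sim\mathcal N(0,\Omega)$ is independent of $y_p$. Since $e_f$ is independent of $(\hat x_0,y_p)$, we have $0\prec\Cov(\cJ e_f)\preceq\Omega\preceq\Cov(u)$. In particular,
\begin{equation}\label{eq:BO}
\|B\|\le ag^2\|P\|/\lambda,\qquad\|\Omega\|^{1/2}\le j\|\cS\|^{1/2}+ag\|P\|^{1/2}.
\end{equation}

Stacking the trajectories gives $Y_f=(\cH+B)Y_p+\Omega^{1/2}Z_0$, with $Z_0$ standard Gaussian and independent of $Y_p$. As $N\ge d$, the matrix $Y_p$ has full row rank almost surely. Therefore
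\begin{equation}\label{eq:exact}
\hH-\cH=B+\Omega^{1/2}Z\,(Y_pY_p^\top)^{-1/2},\qquad Z=Z_0\,Y_p^\top(Y_pY_p^\top)^{-1/2}.
\end{equation}
The matrix multiplying $Z_0$ has orthonormal columns. As in classical regression, $Z$ is thus a $d\times d$ standard Gaussian matrix independent of $Y_p$.

Put $t=\sqrt{2\log(1/\delta)}$. The hypothesis on $N$ says that $\sqrt d+t\le(1-1/\sqrt2)\sqrt N$. Apply Lemma~\ref{lem:gauss} to $Z$ and to $\Sigma^{-1/2}Y_p$. With probability at least $1-2\delta$,
\[
\frac{\|Z\|}{\sigma_d(Y_p)}\le\frac{2\sqrt d+t}{\sqrt{\lambda N/2}}\le4\sqrt{\frac{d\log(9/\delta)}{\lambda N}}\le\frac\nu\lambda .
\]
The middle step holds because $2\sqrt d$ and $t$ are each at most $\sqrt{2d\log(9/\delta)}$. The last holds because $j\ge1$ and $\|\cS\|\ge\lambda$. Together with \eqref{eq:BO} and \eqref{eq:exact}, this gives the first inequality of \eqref{eq:H}. The second is a termwise comparison with \eqref{eq:eps}. \qed

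\subsection{The proof of Lemma~\ref{lem:real}}

The polar alignment below is the one used in \cite{Tu}. Inequalities of the form \eqref{eq:trace} are due to Tu et al.~\cite{Tu} and, without a closeness hypothesis, to Zilber and Nadler~\cite{ZN}. We derive it directly by factoring a difference of squares under the trace, a device familiar from the Powers--St{\o}rmer inequality~\cite{PS}.

Since $\cH$ has rank $n$, the singular values of $\hH$ discarded in Step 2 are at most $\eta$. This is used twice.

\medskip\noindent\emph{The matrices $C$ and $K$.}
Take a polar decomposition $\bG^\top\hG+\bK\hK^\top=\cU M$, with $\cU$ orthogonal and $M\succeq0$. Replace $(\bG,\bK)$ by $(\bG\cU,\cU^\top\bK)$. This preserves $\cH$ and $\tau$ and turns $(\overline A,\overline C,\overline K)$ into $(\cU^\top\overline A\cU,\overline C\cU,\cU^\top\overline K)$. We may therefore assume $\cU=I$. Put
\[
G=\bG^\top\bG=\bK\,\bK^\top,\qquad\widehat G=\hG^\top\hG=\hK\hK^\top,\qquad F=G+\widehat G\succeq\sigma I .
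\]
The errors $D=\hG-\bG$ and $E=\hK-\bK$ satisfy $D^\top D+EE^\top=2(F-M)$, so $F-M\succeq0$. Apply the inequalities $2\langle X,Y\rangle\le\frac12\|X+Y\|_{\rm F}^2\le\|X\|_{\rm F}^2+\|Y\|_{\rm F}^2$, and then $F+M\succeq\sigma I$:
\begin{equation}\label{eq:trace}
\begin{aligned}
\|\hH_n-\cH\|_{\rm F}^2
&=\|G\|_{\rm F}^2+\|\widehat G\|_{\rm F}^2-2\big\langle\bG^\top\hG,\ \bK\hK^\top\big\rangle\\
&\ge\tfrac12\tr(F^2-M^2)=\tfrac12\tr\big[(F+M)(F-M)\big]\\
&\ge\tfrac\sigma2\tr(F-M)=\tfrac\sigma4\big(\|D\|_{\rm F}^2+\|E\|_{\rm F}^2\big).
\end{aligned}
\end{equation}
The matrix $\hH_n-\cH$ has rank at most $2n$ and norm at most $2\eta$, so the left side is at most $8n\eta^2$. Hence
\begin{equation}\label{eq:DE}
\|D\|,\ \|E\|\le\sqrt{32n/\sigma}\;\eta .
\end{equation}
The errors in $C$ and $K$ are submatrices of $D$ and $E$, which proves the first claim.

\medskip\noindent\emph{The matrix $A$.}
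From $\|\cH^\top x\|\le\|\hH^\top x\|+\eta\|x\|$ and $\hH\hH^\top\preceq(\hG\hG^\top)^2+\eta^2I$ we get
\[
(\bG\,\bG^\top)^2=\cH\cH^\top\preceq2(\hG\hG^\top)^2+4\eta^2I\preceq\big(\sqrt2\,\hG\hG^\top+2\eta I\big)^2 .
\]
Take square roots by Lemma~\ref{lem:sqrt}, delete the last $m$ rows and columns, and compare the $n$-th largest eigenvalues. This gives $\tau\le\sqrt2\,\sigma_n(\hG_p)^2+2\eta$. Since $\tau>0$ and $\eta\le\tau/3$, the matrix $\hG_p$ has full column rank and
\begin{equation}\label{eq:pinv}
\|\hG_p^\dagger\|^2\le3\sqrt2/\tau .
\end{equation}

Both $\bG$ and $\Gamma$ have the same column space as $\cH$, so $\bG=\Gamma W$ with $W$ invertible. From $\Gamma_f=\Gamma_pA$ and $\tau>0$ we obtain $\overline A=W^{-1}AW$ and $\bG_f=\bG_p\overline A$. The usual residual identity for a consistent linear system now reads
\[
\widehat A-\overline A=\hG_p^\dagger\big(\hG_f-\hG_p\overline A\big)=\hG_p^\dagger\big(D_f-D_p\overline A\big).
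\]
Its norm is at most $\|\hG_p^\dagger\|(1+\|\overline A\|)\|D\|$, and $\|\overline A\|\le\|\bG_p^\dagger\|\|\bG\|\le\sqrt{h/\tau}$. The second claim follows from \eqref{eq:DE}, \eqref{eq:pinv} and $96\sqrt2<12^2$. \qed

\subsection{The proof of Theorem~\ref{thm:main}}

Insert $\eta\le\varepsilon/2$ into Lemma~\ref{lem:real}. This gives \eqref{eq:CK}. If $\sigma_*>0$ and $\eta\le\sigma_*/4$, then $\tau>0$ and $\eta\le\tau/3$. Using $\sigma\ge\sigma_*$ and $\tau\ge3\sigma_*/4$, we find
\[
\|\widehat A-\cU^\top\overline A\cU\|\le\Big(\sqrt{48}+8\sqrt{h/\sigma_*}\Big)\frac{\sqrt n}{\sigma_*}\,\varepsilon\le\Delta,
\]
which is \eqref{eq:A}. \qed

\subsection{The proof of Lemma~\ref{lem:tau}}

We use a result of Hal\'asz~\cite{Halasz}, in the form quoted in \cite{Totik}: for each $k\ge1$ there is a monic polynomial $\phi(z)=\prod_{l=1}^k(z-\zeta_l)$ with $\zeta_1=1$ and $|\phi|\le e^{2/k}$ on the unit circle. Multiplying rescaled copies of $\phi$ is a known device for exponential sums; see \cite{Halasz,Kos}.

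Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $A$, with multiplicity, and set
\[
q(z)=z^{T-1-nk}\prod_{i=1}^n\prod_{l=1}^k(z-\mu_i\zeta_l)=z^{T-1}+\sum_{s<T-1}q_sz^s .
\]
Fix $|z|=1$. The polynomial $\mu\mapsto\prod_l(z-\mu\zeta_l)$ has modulus $|\phi(z/\mu)|\le e^{2/k}$ on $|\mu|=1$. By the maximum principle, it obeys the same bound on $|\mu|\le1$. Parseval's identity then gives $1+\sum_s|q_s|^2\le e^{4n/k}$.

The characteristic polynomial of $A$ divides $q$, so $CA^{T-1}x=-\sum_sq_sCA^sx$ for every $x$. By the Cauchy--Schwarz inequality,
\[
\|\Gamma x\|^2=\|\Gamma_px\|^2+\|CA^{T-1}x\|^2\le e^{4n/k}\|\Gamma_px\|^2 .
\]
The same holds for $\bG=\Gamma W$, whence $\sigma\le e^{4n/k}\tau$. If $T>14n^2$, then $k\ge14n$ and $e^{4n/k}\le e^{2/7}<4/3$. \qed

\subsection{The proof of Theorem~\ref{thm:poles}}

As in \cite{SHW}, this is Elsner's inequality~\cite{Elsner}, and we include his argument. Let $X,Y$ be $n\times n$ matrices, and let $Xv=\mu v$ with $\|v\|=1$. Extend $v$ to an orthonormal basis of $\mathbb C^n$. In this basis, the first column of $Y-\mu I$ has norm at most $\|X-Y\|$, and the others have norm at most $\|X\|+\|Y\|$. Hadamard's determinant inequality gives
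\[
\min_i|\lambda_i(Y)-\mu|^n\le|\det(Y-\mu I)|\le\|X-Y\|\big(\|X\|+\|Y\|\big)^{n-1}.
\]
Apply this to $\widehat A$ and $\cU^\top\overline A\cU$ in both orders, and use $\|\widehat A\|\le\|\overline A\|+\Delta$. \qed

\end{document}
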